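# The Exact Price of Pathwise Constraints in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A bandit agent must keep its running average penalty below a threshold, with violation probability of order $t^{-\beta}$ at time $t$. Rewards and penalties are Gaussian with unknown means and variances, so no arm is free of risk. For every $\beta>0$ and every non-degenerate instance $\nu$ we determine the optimal regret, $C(\nu,\beta)\ln t$, and we give a steering policy that attains it on all such instances. The constant pays for exploration and for a buffer of unspent budget. When $\beta>1$ these two costs are coupled: samples of suboptimal arms substitute for the buffer, and exploring at the Lai–Robbins rate can lose a factor arbitrarily close to $\beta$.**

## I. INTRODUCTION

Avner and Mannor [2] asked for a bandit policy of least regret among those that satisfy a pathwise constraint with high probability. This paper solves that problem asymptotically, in their model, with matching lower and upper bounds.

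### A. Pathwise Constraints in Cognitive Radio

A cognitive radio learns which transmission profiles give high throughput, while its average power must stay below a limit. In [2] each profile is an arm with a Gaussian reward and a Gaussian penalty. That paper proposes a rule that steers the average penalty toward the limit, and it states two guarantees. The excess is $O(1/t)$ outside an event of polynomially small probability, and the regret is logarithmic.

No lower bound is given in [2], and the constraint argument there presupposes that some arm always passes a one-step feasibility test. We do not use its theorems. Our lower bound shows that when the constraint binds, the two guarantees together force a policy to stay a distance of order $(\ln t)/t$ below the limit at most times.

### B. Exact Regret in the Bandit Framework

Lai and Robbins [12] found the optimal coefficient of $\ln t$ for unconstrained bandits. Multiparameter families are treated in [5], and Gaussian arms of unknown variance in [6]. Graves and Lai [10] expressed such coefficients as optimization problems over sampling rates. In all of these results, a suboptimal arm is sampled only to rule out that it is optimal.

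### C. Constrained Bandits

For bandits with knapsacks [3], logarithmic regret was obtained in [8], [14]. The closest work imposes the constraint at every time. Burnetas, Kanavetas and Katehakis [4] found the optimal constant when penalties are deterministic and known. Kumar and Kleinberg [11] and Elumar, Tekin and Yağan [7] allow unknown random penalties. They obtain logarithmic regret by holding budget in reserve, without matching constants.

The last two papers rely on a known action that can never cause a violation, and the baseline arm of conservative bandits [17] plays a similar role. Here no such action exists. The agent must learn how to recover from a run of bad luck. To our knowledge, the optimal regret in this setting was not known for any $\beta$.

### D. Steering and Ruin

A steering policy [2], [15] corrects a running average whenever it drifts. The probability that the correction fails is a ruin probability, governed by the Lundberg exponent [1]. Optimal ruin exponents are studied for known models in [9], and for bandits with an initial budget in [16].

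We show that the optimal buffer has two layers. The upper layer is entered so often that it must be defended with optimal arms alone. The lower layer, needed when $\beta>1$, is entered so rarely that any arm may defend it. Its size depends on how well those arms are known in advance. Our main technical result is that a greedy rule defends this layer with the same worst-case exponent as an agent who is told the true instance on entering it.

Section II defines the problem and the constant, and proves the lower bound. Section III presents the policy and proves that it is safe and optimal. Section IV draws consequences, and Section V concludes.

## II. FORMULATION AND OPTIMAL REGRET

At time $t$ the agent selects an arm $k_t\in\{1,\dots,K\}$ and observes a reward and a penalty $c_t$. The average penalty $\hat c_t$ should not exceed $C_0$. We work with the *saving* $y_t=C_0-c_t$ and the *buffer*
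$$B_t=y_1+\dots+y_t=t(C_0-\hat c_t).$$
Arm $k$ gives a reward with law $N(r_k,s_k)$ and an independent saving with law $p_k=N(a_k,v_k)$, where $s_k,v_k>0$ are variances. Their joint law is $\nu_k$, and $\nu=(\nu_k)$ is the instance. All parameters are unknown, and no bounds on them are given. Policies may randomize and have no horizon.

An instance is *feasible* if some $a_k>0$. The benchmark $r^*$ is the maximum of $\sum w_kr_k$ over probability vectors $w$ with $\sum w_ka_k\ge0$. The regret $R_t$ is $tr^*$ minus the expected total reward.

*Definition 1:* An instance is *regular*, with pair $(i^*,h^*)$ and price $\lambda$, in either of two cases.

- $a_{i^*}>0>a_{h^*}$, $\lambda>0$, and $r_k+\lambda a_k$ is maximized exactly at $i^*$ and $h^*$.
- Arm $i^*$ alone has the largest mean reward, and $a_{i^*}>0$. We then put $h^*=i^*$ and $\lambda=0$.

The regular instances form an open set containing almost every feasible instance. On this set the pair is locally constant, $\lambda$ is smooth, the optimal mixture $w^*$ is unique, and $r^*=\max_k(r_k+\lambda a_k)$. Some exclusion of this kind is standard, since an optimal arm of zero mean saving can force regret of order $\sqrt t$ [11].

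Let $\mathcal N$ be the set of arms outside the pair, let $\Delta_k=r^*-r_k-\lambda a_k$, and let $N_k(t)$ count the plays of arm $k$. As in [4],
$$R_t=\sum_{k\in\mathcal N}\Delta_k\,\mathbb E N_k(t)+\lambda\,\mathbb EB_t. \tag{1}$$

The next definition attaches a rate to the Probabilistically Constraint Satisfying (PCS) policies of [2].

*Definition 2:* A policy is *$\beta$-PCS* if, for every feasible instance, there is $f(t)=o((\ln t)/t)$ such that
$$\mathbb P\{\hat c_t-C_0>f(t)\}\le t^{-\beta+o(1)}.$$

For $\beta>1$, a union bound then controls the whole future path:
$$\mathbb P\{\hat c_u-C_0>f(u)\text{ for some }u\ge t\}\le t^{1-\beta+o(1)}. \tag{2}$$

*Definition 3:* A policy is *uniformly good* if $R_t\le t^{o(1)}$ and $\mathbb EB_t^-=o(\ln t)$ on every regular instance.

The second condition prevents buying reward with rare, large violations. For a $\beta$-PCS policy with $\beta>1$, it follows from Hölder's inequality.

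We now define the constant. The Lundberg exponent of $p=N(a,v)$ is $\theta(p)=2a/v$, and
$$\psi_p(\theta)\triangleq\ln\mathbb E_pe^{-\theta y}=\tfrac12\theta v\,(\theta-\theta(p)).$$
Write $\theta_k=\theta(p_k)$, $\theta_0=\theta_{i^*}$ and $\theta^*=\max_k\theta_k$. Let $r(\cdot)$ and $a(\cdot)$ denote the mean reward and mean saving of a law. With minima taken over Gaussian laws of our model, put
$$I_k=\min\{\mathrm{KL}(\nu_k,\xi):r(\xi)+\lambda a(\xi)\ge r^*\},$$
$$J(p,\theta)=\min\{\mathrm{KL}(p,q):\theta(q)\le\theta\}.$$
Thus $I_k$ is the information per sample that arm $k$ is suboptimal, and $J(p_k,\theta)$ is the information per sample that its exponent exceeds $\theta$.

Let $\beta_1=\min(\beta,1)$ and $\alpha=(\beta-1)^+$. For sampling rates $n=(n_k)_{k\in\mathcal N}$, define
$$b_\nu(n)=\max_{\theta\ge\theta_0}\frac{\alpha-\sum_{k\in\mathcal N}n_kJ(p_k,\theta)}{\theta}, \tag{3}$$
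$$C(\nu,\beta)=\frac{\lambda\beta_1}{\theta_0}+\min_{n_k\ge1/I_k}\Big\{\sum_{k\in\mathcal N}\Delta_kn_k+\lambda\,b_\nu(n)\Big\}. \tag{4}$$
In units of $\ln t$, the upper layer of the buffer has size $\beta_1/\theta_0$ and the lower layer has size $b_\nu(n)$.

The maximum in (3) is nonnegative and is attained in $[\theta_0,\theta^*]$. The functions $I_k$, $J$ and $b_\nu$ are locally Lipschitz in all their arguments, including the regular instance $\nu$. Indeed, parametrize each constraint by its slack. Then $I_k$ and $J$ are locally minima of smooth functions over fixed compact sets, and the claim for (3) follows in the same way.

*Theorem 1:* Let $\beta>0$. On every regular instance, every uniformly good $\beta$-PCS policy satisfies
$$\liminf_{T\to\infty}\frac1{T\ln T}\sum_{t=T}^{2T-1}R_t\ge C(\nu,\beta).$$
In particular, $\limsup R_t/\ln t\ge C(\nu,\beta)$. For $\beta>1$, the conclusion also holds under the weaker requirement (2).

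*Proof:* Put $L=\ln T$. Let $\sigma$ be uniform on $\{T,\dots,2T-1\}$ and independent of the play. By (1) and Definition 3, on each regular instance the arms outside the pair are played $T^{o(1)}$ times in expectation by time $3T$. If the price is positive, then also $\mathbb E|B_T|\le T^{o(1)}$.

**Stage 1 - exploration:** Fix $k\in\mathcal N$ and $\varepsilon>0$. Choose $\xi$ with $r(\xi)+\lambda a(\xi)=r^*$, $a(\xi)\ne0$ and $\mathrm{KL}(\nu_k,\xi)<I_k+\varepsilon$. Raise its mean reward slightly, preserving the last inequality, and substitute it for $\nu_k$. The resulting instance $\nu'$ is regular and its pair contains $k$. The partner of $k$ is $i^*$ if $a(\xi)<0$, and is $h^*$ if $a(\xi)>0$ and $\lambda>0$. Otherwise $k$ is optimal alone.

Suppose that $N_k(T)\le L^2$ under $\nu'$. Outside an exponentially unlikely event, one of two things happens. Either arms outside the new pair are played $\Omega(T)$ times, or the partner is played so often that $|B_T|=\Omega(T)$. Markov's inequality gives
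$$\mathbb P_{\nu'}\{N_k(T)\le L^2\}\le T^{-1+o(1)}.$$
On the event $N_k(T)\le(1-\varepsilon)L/(I_k+\varepsilon)$, the log-likelihood ratio of $\nu$ to $\nu'$ is at most $(1-\varepsilon/2)L$, except with $\nu$-probability $o(1)$. This follows from the strong law, as in [12]. That event therefore has vanishing $\nu$-probability. Hence
$$\mathbb P_\nu\{N_k(\sigma)\ge(1/I_k-\varepsilon)L\}\to1\quad\text{for every }\varepsilon>0. \tag{5}$$
This proves the theorem when $\lambda=0$. Assume from now on that $\lambda>0$.

**Stage 2 - a dangerous alternative:** Call $(n,z)$ an *accumulation point* if, for every $\varepsilon>0$, the event
$$E=\Big\{\max_{k\in\mathcal N}|N_k(\sigma)/L-n_k|\le\varepsilon,\ \ |B_\sigma^+/L-z|\le\varepsilon\Big\}$$
has $\nu$-probability bounded away from zero along a sequence of $T$. Fix such a point, a small $\varepsilon$, the corresponding sequence, and $\theta\ge\theta_0$.

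Now let $\nu'$ be obtained by replacing each $p_k$, $k\in\mathcal N$, with a minimizer in $J(p_k,\theta)$. This instance is feasible, and all its exponents are at most $\theta$.

Let $V$ be the event that $B_u<-\varepsilon L$ for some $u\in[\sigma,\sigma+2L^2]$. When $\beta>1$, require also that there is no such $u$ in $[T,\sigma)$. Then
$$\mathbb P_{\nu'}(V)\le T^{-\beta+o(1)}. \tag{6}$$
For $\beta\le1$ this is a union bound. For $\beta>1$, apply (2) on $[T,3T]$, and note that $\sigma$ falls within $2L^2$ rounds of the first such $u$ with probability $O(L^2/T)$. In this case we also remove from $E$ the paths with such a $u$ in $[T,\sigma)$. By (2), they have $\nu$-probability $o(1)$.

**Stage 3 - a forced descent:** Tilting $p=N(a,v)$ by $\vartheta>0$ produces $N(a-\vartheta v,v)$. The ratio of the original density to the tilted one is $e^{\vartheta y+\psi_p(\vartheta)}$. If $\theta(p)\le\vartheta$, this ratio is at least $e^{\vartheta y}$ and the tilted mean is negative.

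Put $z_1=\min(z,1/\theta_0)$ and $d=(1-\varepsilon)z_1L$. Define a measure $\mathbb Q$ that follows $\nu$ up to time $\sigma$. Afterwards it follows $\nu'$ with tilted savings, in two phases:

1. Tilt by $\theta_0$ until the buffer is at most $B_\sigma-d$.
2. Tilt by $\theta$ until the buffer is below $-\varepsilon L$.

We first show that the policy cannot afford to use suboptimal arms in the first phase. Let $A$ be the event that it selects an arm of $\mathcal N$ in that phase, within $L^2$ rounds of $\sigma$. Until this selection, only $i^*$ and $h^*$ have been tilted. They are the same under $\nu$ and $\nu'$, and their exponents are at most $\theta_0$. So the likelihood ratio of $\mathbb P_\nu$ to $\mathbb Q$ at the selection is at least $e^{-\theta_0d}$. Therefore
$$\mathbb Q(A)\le e^{\theta_0d}\,\mathbb P_\nu(A)\le T^{1-\varepsilon}\,\frac{L^2+1}{T}\sum_{k\in\mathcal N}\mathbb E_\nu N_k(3T)\to0.$$

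On $E\setminus A$ both phases have drift bounded above by a negative constant, and they cover a distance $O(L)$. Hence, after removing from $E$ a set of $\mathbb Q$-probability $o(1)$, we may assume the following.

- Each phase lasts at most $L^2$ rounds, and the first uses only the optimal pair.
- Every saving in the two phases is at most $\varepsilon L$ in absolute value.
- The log-likelihood ratio of $\nu'$ to $\nu$ over the first $\sigma$ rounds is at least $-\sum N_k(\sigma)J(p_k,\theta)-\varepsilon L$. This again uses the strong law.

The remaining event has $\mathbb Q$-probability bounded below and is contained in $V$. On it, at the end of the second phase,
$$\ln\frac{d\mathbb P_{\nu'}}{d\mathbb Q}\ge-L\Big[\sum n_kJ(p_k,\theta)+\theta_0z_1+\theta(z-z_1)+O(\varepsilon)\Big].$$
Comparing with (6) and letting $\varepsilon\to0$ gives
$$\sum n_kJ(p_k,\theta)+\theta_0z_1+\theta(z-z_1)\ge\beta\qquad\text{for all }\theta\ge\theta_0. \tag{7}$$

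**Stage 4 - conclusion:** If $z<1/\theta_0$, then (7) at $\theta=\theta^*$ gives $\theta_0z\ge\beta$, which is possible only for $\beta<1$. If $z\ge1/\theta_0$, then (7) gives $z-1/\theta_0\ge b_\nu(n)$. Together with (5), this shows that every accumulation point satisfies
$$n_k\ge1/I_k,\qquad z\ge\beta_1/\theta_0+b_\nu(n). \tag{8}$$
For $\eta>0$, the set $\{(n,z)\ge0:\sum\Delta_kn_k+\lambda z\le C(\nu,\beta)-\eta\}$ is compact and contains no accumulation point. By a finite cover, the probability that $(N(\sigma),B_\sigma^+)/L$ lies in it tends to zero. The theorem follows from (1) and $\mathbb EB_\sigma^-=o(L)$. ■

## III. PROPOSED ALGORITHM

The policy works in epochs. Each epoch solves (4) for a pilot estimate, collects the prescribed samples and tests the plan. It then steers the buffer to the prescribed level. The pattern of pilot, plan, test and fallback is borrowed from [13]. The new components are the data-dependent buffer and the rescue procedure.

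Draw independent times $\tau_j$, uniform on the integers in $[2^j,\frac32 2^j]$. Epoch $j$ consists of rounds $\tau_j+1,\dots,\tau_{j+1}$. Its parameters are
$$L=L_j=j\ln2,\quad \delta=1/\ln L,\quad \ell=\lceil L^{1/2}\rceil,\quad n_-=\lceil\delta L\rceil,\quad n_+=\lceil L^2\rceil.$$
We start at an index beyond which $\delta<1$, $2\le\ell\le n_-$ and $Kn_++\lceil L^3\rceil\le2^{j-2}$. Before that, the policy plays arm 1.

Each arm has a *record*, which holds its observations from all sampling phases so far. Let $\hat\nu_k[n]$ be the maximum likelihood fit to the first $n$ entries. Requesting this fit plays arm $k$ only if the record is too short. In the analysis, we view the records as prefixes of independent i.i.d. sequences.

Finally, let $\Phi_\nu(x)$ be the expression in braces in (4), evaluated at $n_k=1/I_k+x_k$.

**Algorithm 1** Steering with a certified buffer (one epoch)

*Sampling phase*

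1. Request the pilot $\tilde\nu=(\hat\nu_k[n_-])_k$. If it is not regular, go to step 4.
2. Let $(i,h)$ be its pair and $\mathcal O$ the set of other arms. Let $\tilde x$ minimize $\Phi_{\tilde\nu}(x)+\delta|x|^2$ over $x\ge0$. Set $m_i=m_h=n_+$. For $k\in\mathcal O$, set
$$m_k=\big\lceil(1+2\delta)\,(1/I_k(\tilde\nu)+\tilde x_k)\,L\big\rceil,\quad\text{clipped to }[n_-,n_+].$$
Request $\hat\nu=(\hat\nu_k[m_k])_k$, with saving laws $\hat p_k$. Put $\underline\theta=\theta(\hat p_i)-\delta$.
3. *Accept* if $\hat\nu$ is regular with pair $(i,h)$, if $\delta\le\underline\theta\le1/\delta$, and if $m_kI_k(\hat\nu)\ge(1+\delta)L$ for all $k\in\mathcal O$. In that case go to step 5 with
$$b=L^{4/5}+\max_{\underline\theta\le\theta\le1/\delta}\frac{\big[(1+\delta)\alpha L-\sum_{k\in\mathcal O}m_kJ(\hat p_k,\theta)\big]^+}{\theta},$$
$$z=b+L^{4/5}+(1+\delta)\beta_1L/\underline\theta.$$
4. *Fallback.* Request $\hat\nu=(\hat\nu_k[n_+])_k$. If it is regular and $\theta_0(\hat\nu)\ge\delta$, take its pair as $(i,h)$. Otherwise let $i=h$ be an arm of largest estimated saving. Set $z=L^{11/10}$.

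*Steering phase*

5. Until the epoch ends, play $i$ when the buffer is below the level $z$, and play $h$ otherwise. In the last $\lceil L^3\rceil$ rounds, called the *top-up*, play $i$ in place of $h$.
6. If $\beta>1$ and the plan was accepted, interrupt step 5 the first time the buffer is below $b$. Run Algorithm 2, then resume step 5 with $z=L^{11/10}$. There is at most one rescue per epoch.

**Algorithm 2** Greedy rescue

Start from the values $(m_k,\hat p_k)_{k\in\mathcal O}$ of step 2. Repeat the following $\lceil L^{7/10}\rceil$ times, or until the epoch ends.

1. If $\theta(\hat p_k)\le\underline\theta$ for all $k\in\mathcal O$, play $i$ for a block of $\ell$ rounds.
2. Otherwise, play an arm $k\in\mathcal O$ maximizing $\theta(\hat p_k)$ for a block of $\ell$ rounds. Add $\ell$ to $m_k$, and refit $\hat p_k$ to the pooled savings.

The top-up pays for the next sampling phase. The epoch boundaries are random so that its temporary surplus is unlikely to be present at any given time.

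*Theorem 2:* For every $\beta>0$ and every feasible instance, Algorithm 1 satisfies
$$\mathbb P\{\hat c_t>C_0\}=o(t^{-\beta})\qquad\text{and}\qquad\mathbb EB_t^-\to0.$$
In particular, it is $\beta$-PCS with $f=0$.

From now on the instance is fixed, constants may depend on it and on $\beta$, and $j$ is large. A probability is *negligible* if it is $O(e^{-cL})$ for every $c$. We need one concentration bound.

*Lemma 3:* There is an absolute constant $c_0\ge1$ such that the maximum likelihood fit $\hat p$ to $n\ge2$ draws from a Gaussian law $p$ satisfies
$$\mathbb E\,e^{(n-2)\mathrm{KL}(\hat p,p)}\le c_0n.$$

*Proof:* We have $2n\,\mathrm{KL}(\hat p,p)=\zeta^2+W-n-n\ln(W/n)$, where $\zeta\sim N(0,1)$ and $W\sim\chi^2_{n-1}$ are independent. Integrating against their densities shows that the expectation equals
$$\frac{e\sqrt\pi\,\big(n/(2e)\big)^{n/2}}{\Gamma((n-1)/2)}.$$
By Stirling's formula, this is $O(n)$. ■

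Call a fit *accurate* if its parameters are within $L^{-1/4}$ of the truth. By Lemma 3, a fit of size $n_+$ is accurate except with negligible probability. Also, the event $\mathcal A_j$ that all record fits of sizes in $[n_-,n_+]$ are accurate has probability at least $1-e^{-L^{1/3}}$.

*Proof of Theorem 2:* We first show that an epoch starts with a large buffer. We then prove a deterministic inequality for the rescue, and finally convert it into a probability bound.

**Stage 1 - the start of an epoch:** Call an epoch *sound* if $a_i>0$ and, in case of acceptance, $\theta_i\ge\underline\theta$. Accuracy of the fits of size $n_+$ implies soundness.

Let $\mathcal G_j$ be the event that epochs $\lceil j/2\rceil,\dots,j$ are sound and that
$$\Big|\sum_{u\in S}(y_u-a_{k_u})\Big|\le\sqrt{|S|L/\delta}\quad\text{for every interval }S\subseteq[1,2^{j+2}]. \tag{9}$$
By the Gaussian martingale tail bound, its complement is negligible. On $\mathcal G_j$:

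- any $n$ consecutive rounds change the buffer by $O(n+L/\delta)$;
- at most $\ell$ consecutive rounds change it by at most $L^{4/5}$;
- in a sound epoch, $n$ consecutive plays of $i$ raise it by at least $cn-O(L/\delta)$, where $c>0$.

While the buffer is negative, a steering phase plays only $i$, apart from at most one rescue. Thus a negative excursion in a sound steering phase loses at most $O(L^2)$. A sampling phase also loses at most $O(L^2)$.

The deficit is $O(2^{j/2})$ when epoch $\lceil j/2\rceil$ starts, so it is still $O(2^{j/2})$ when epoch $j-1$ starts steering. That phase has at least $2^{j-3}$ rounds before its top-up, and the buffer cannot stay negative throughout them. Hence the buffer is at least $-O(L^2)$ when the top-up begins, and it is $\Omega(L^3)$ when the top-up ends.

Consequently, on $\mathcal G_j$ the buffer exceeds $L^2\ge z$ throughout the sampling phase of epoch $j$. It is at least $-O(L^2)$ for the rest of that epoch.

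**Stage 2 - a potential for the rescue:** Suppose that $\mathcal G_j$ holds and that a rescue takes place in epoch $j$. Between blocks, with current buffer $B$, define
$$U=\min_{\underline\theta\le\theta\le1/\delta}\Big\{\theta B+\sum_{k\in\mathcal O}m_kJ(\hat p_k,\theta)\Big\},\qquad D=\sum_{k\in\mathcal O}m_k\mathrm{KL}(\hat p_k,p_k).$$
The rescue starts with $B\ge b-L^{4/5}\ge0$. By the definition of $b$, the initial value of $U$ satisfies
$$U_0\ge(1+\delta)\alpha L. \tag{10}$$
Moreover, $\theta^*\in[\underline\theta,1/\delta]$ and $J(\hat p_k,\theta^*)\le\mathrm{KL}(\hat p_k,p_k)$. So at all times
$$U-D\le\theta^*B. \tag{11}$$

Consider a block of arm $k$ that starts and ends with a nonnegative buffer. Let $g$ be the Gaussian fit to the savings of this block alone, and use primes for values after the block. We claim that
$$(U-D)-(U'-D')\le\ell\,\mathrm{KL}(g,p_k)+\rho, \tag{12}$$
where $\rho=0$ if $k=i$, and otherwise
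$$\rho=\frac{\ell}{m_k'}\sum_{y\text{ in the block}}\Big[1+\delta^{-2}\big(y-a(\hat p_k)\big)^2\Big].$$
We use the variational inequality for relative entropy, valid for every Gaussian $q$:
$$-\theta a(g)\le\mathrm{KL}(g,q)+\psi_q(\theta). \tag{13}$$

If $k=i$, all the $J$ terms vanish and $D'=D$. Thus $U-U'=-\underline\theta\ell a(g)$. Since $\psi_{p_i}(\underline\theta)\le0$, (13) gives (12).

Now let $k\in\mathcal O$, and drop the subscript from $m_k$ and $\hat p_k$. Pooling averages the first two moments. So for every Gaussian $q$,
$$m\,\mathrm{KL}(\hat p,q)+\ell\,\mathrm{KL}(g,q)=m'\,\mathrm{KL}(\hat p',q)+H, \tag{14}$$
where $H$ does not depend on $q$. Taking $q=\hat p'$ shows that $H\ge0$. Taking $q=p_k$ gives
$$D'-D=\ell\,\mathrm{KL}(g,p_k)-H. \tag{15}$$

Let $\theta$ be the smallest minimizer in $U'$, and let $q$ attain $J(\hat p',\theta)$. The same $\theta$ and $q$ are admissible in $U$. Using (14) and then (13),
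$$\begin{aligned}U-U'&\le-\theta\ell a(g)+m\,\mathrm{KL}(\hat p,q)-m'\,\mathrm{KL}(\hat p',q)\\&=H-\ell\big[\theta a(g)+\mathrm{KL}(g,q)\big]\le H+\ell\,\psi_q(\theta).\end{aligned}$$
In view of (15), it remains to show that $\ell\psi_q(\theta)\le\rho$.

If $\theta(\hat p')\ge\theta$, then $\theta(q)=\theta$, because $\hat p'$ is the only critical point of $\mathrm{KL}(\hat p',\cdot)$. In this case $\psi_q(\theta)=0$.

If $\theta(\hat p')<\theta$, then $q=\hat p'$. Here the greedy choice is used. Since $B'\ge0$, the expression minimized in $U'$ is nondecreasing beyond the largest updated exponent. So $\theta$ is at most the maximum of $\underline\theta$ and the fitted exponents of the *other* arms of $\mathcal O$. The block did not change these numbers, and arm $k$ was preferred to all of them. Hence $\theta\le\theta(\hat p)$, which means that $\psi_{\hat p}(\theta)\le0$. The updated variance is at most the updated second moment about $a(\hat p)$. Therefore
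$$\psi_{\hat p'}(\theta)\le\psi_{\hat p'}(\theta)-\psi_{\hat p}(\theta)\le\frac1{m'}\sum_{y}\Big[-\theta\big(y-a(\hat p)\big)+\frac{\theta^2}2\big(y-a(\hat p)\big)^2\Big]\le\frac\rho\ell.$$
This proves (12).

**Stage 3 - the outcome of the rescue:** Define
$$Z=D_0+\sum_{\text{completed blocks}}\ell\,\mathrm{KL}(g,p_k),$$
where $D_0$ is the initial value of $D$ and $k$ is the arm of the block. By (15), $D\le Z$ throughout. Assume in this stage that $\mathcal G_j$ holds and $Z\le L/\delta$.

Since $m_k\ge\delta L$, we have $|a(\hat p_k)-a_k|=O(1/\delta)$. The Gaussian divergence formula and the bound $\ln x\le x/2$ give, for each block,
$$\sum_y(y-a_k)^2\le\ell v_k\big(2+4\,\mathrm{KL}(g,p_k)\big).$$
These sums total $O(L^{6/5})$. Hence the errors $\rho$ total $O(\delta^{-5}L^{7/10})$.

Suppose that the buffer becomes negative during the rescue. At the start of the first block in which this happens, $0\le B\le L^{4/5}$. Sum (12) over the earlier blocks, and apply (10) and (11). This gives
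$$Z\ge(1+\delta)\alpha L-O(L^{4/5}). \tag{16}$$

We also show that a completed rescue ends above the new level $L^{11/10}$. Once $m_k\ge L^{11/10}$, the bound $D\le L/\delta$ gives $\theta(\hat p_k)=\theta_k+o(\delta)$. If $a_k\le0$, this is below $\underline\theta$, and arm $k$ is not played again. So all but $O(L^{11/10})$ rounds of the rescue use arms of positive mean saving. By (9), the rescue gains $\Omega(L^{6/5})$.

**Stage 4 - probabilities:** Put $\gamma=1-2/\ell$. Summing Lemma 3 over the possible record sizes gives $\mathbb Ee^{\gamma D_0}\le L^{O(1)}$, where $D_0=0$ if the plan is not accepted. Applying the lemma block by block gives
$$\mathbb E\big[e^{\gamma(Z-D_0)}\mid\text{history at the start of the rescue}\big]\le(c_0\ell)^{\lceil L^{7/10}\rceil}\le e^{L^{4/5}}. \tag{17}$$
In particular, a rescue with $Z>L/\delta$ has negligible probability.

Say that a *descent* starts at time $u$ if round $u$ is played under step 5 and $B_{u-1}\ge z>B_u$. It lasts until the buffer returns to $z$, a rescue starts, or the epoch ends. Only arm $i$ is played during it. On $\mathcal G_j$ it starts at or above $z-L^{4/5}$ and lasts $O(L/\delta)$ rounds.

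During a descent, $e^{-\theta_iB}$ is a martingale. Condition on a history in which the epoch is sound and a descent starts with $B_u\ge z-L^{4/5}$. By the maximal inequality, a descent from level $L^{11/10}$ reaches a negative buffer with negligible probability. A descent from the accepted level goes below $b$ with probability at most
$$e^{-(1+\delta)\beta_1L}. \tag{18}$$

Now suppose that $B_t<0$ at a time $t$ in epoch $j$, and discard the negligible events above. By Stages 1 and 3, a descent from the accepted level started in $[t-L^2,t]$ and went below $b$. If $\beta>1$, it also triggered a rescue satisfying (16).

The value $D_0$ is determined before the descent starts. We may therefore combine (18), (17) and the bound on $\mathbb Ee^{\gamma D_0}$ by successive conditioning. Since $\beta_1+\alpha=\beta$, a union bound over starting times gives
$$\mathbb P\{B_t<0,\ t\text{ in epoch }j\}\le\exp\{-(1+\delta)\beta L+O(L^{4/5})\}.$$
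Only two epochs can contain $t$, and both have $L=\ln t+O(1)$. As $\delta L\gg L^{4/5}$, the first claim follows. The second follows from $B_t^-=O(L^2)$ on $\mathcal G_j$, and from the Cauchy–Schwarz inequality on its complement. ■

*Theorem 4:* For every $\beta>0$ and every regular instance, Algorithm 1 satisfies
$$\limsup_{t\to\infty}\frac{R_t}{\ln t}=C(\nu,\beta).$$

*Proof:* We prove the upper bound. Together with Theorem 2 it shows that the policy is uniformly good, and Theorem 1 then gives equality.

**Stage 1 - a typical epoch:** The function $\Phi_\nu$ is convex and coercive on $x\ge0$. Let $x^\circ$ be its minimizer of least norm, and put
$$n_k^\circ=1/I_k+x_k^\circ,\qquad z^\circ=\beta_1/\theta_0+b_\nu(n^\circ).$$
On $\mathcal A_j$ the pilot is regular with the correct pair. The vector $\tilde x$ is bounded, by comparison with $x=0$. The Lipschitz property then gives
$$\Phi_\nu(\tilde x)+\delta|\tilde x|^2\le\Phi_\nu(x^\circ)+\delta|x^\circ|^2+O(L^{-1/4}).$$
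Thus $\Phi_\nu(\tilde x)\to\Phi_\nu(x^\circ)$ and $|\tilde x|\le|x^\circ|+o(1)$, so $\tilde x\to x^\circ$. The plan is accepted, because
$$m_kI_k(\hat\nu)\ge(1+2\delta)\big(1-O(L^{-1/4})\big)L\ge(1+\delta)L.$$
Uniformly on $\mathcal A_j$, we therefore have
$$m_k/L\to n_k^\circ\quad(k\in\mathcal N),\qquad z/L\to z^\circ. \tag{19}$$

**Stage 2 - wrong pairs and rescues:** Apply Lemma 3 to both rewards and savings. With probability at least $1-L^{O(1)}e^{-(1+\delta)L}$, the fits of size $n_+$ are accurate and
$$n\,\mathrm{KL}(\hat\nu_k[n],\nu_k)<(1+\delta)L\quad\text{for all }k\text{ and all }n\in[n_-,n_+].$$
We claim that the epoch then uses the correct pair. This is clear in the fallback.

If the plan is accepted, let $\hat\lambda$, $\hat r^*$ and $\hat w$ be the price, value and optimal mixture of $\hat\nu$. The test gives $\mathrm{KL}(\hat\nu_k,\nu_k)<I_k(\hat\nu)$ for $k\in\mathcal O$, and hence $r_k+\hat\lambda a_k<\hat r^*$. Arms $i$ and $h$ are accurately fitted and $a_i>0$. So $\hat\lambda=O(1)$, and these two arms satisfy $r_k+\hat\lambda a_k=\hat r^*+o(1)$. Weak duality gives $r^*\le\hat r^*+o(1)$.

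Under $\nu$, the mixture $\hat w$ thus has reward at least $r^*-o(1)$ and saving at least $-o(1)$. By uniqueness, $\hat w\to w^*$. If $w^*$ uses two arms, $\hat w$ must use the same two. If $w^*$ uses one arm, then $\hat w$ has positive estimated saving, so it uses that arm alone. This proves the claim.

By (18) and a union bound over starting times, epoch $j$ contains a rescue with probability $O(e^{-\delta L})$. Let $X$ count all rounds that precede the first epoch, belong to an epoch with a wrong pair, or belong to a rescue. Epoch $j$ has $O(e^L)$ rounds, and $\sum_jL_j^{O(1)}e^{-L_j/\ln L_j}<\infty$. Therefore $\mathbb EX<\infty$.

**Stage 3 - suboptimal plays:** Apart from those $X$ rounds, an arm $k\in\mathcal N$ is played only to extend its record. The length of the record is the largest request made so far. Requests never exceed $n_+$, and $\sum_jL_j^2\,\mathbb P(\mathcal A_j^c)<\infty$. So (19) gives
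$$\mathbb EN_k(t)\le(n_k^\circ+o(1))\ln t. \tag{20}$$
Let $\bar z$ be the largest level used up to time $t$. Levels are $O(L^2)$, so the same argument, together with the bound on the probability of a rescue, gives
$$\mathbb E\bar z\le(z^\circ+o(1))\ln t. \tag{21}$$

**Stage 4 - the buffer:** If $\lambda=0$, (1) and (20) finish the proof. Otherwise put $\kappa=-a_{h^*}>0$.

Let $Y(u)$ count the sampling and top-up rounds in $(u,t]$. Every round that starts with a buffer above $\bar z$, and is counted by neither $X$ nor $Y$, plays $h^*$. Consider the last time at which the buffer was at most $\bar z$. With $A=2\max_k|a_k|$, we obtain
$$B_t\le\bar z+A(1+X)+\max_{u\le t}\Big[AY(u)-\frac\kappa2(t-u)\Big]+\max_{u\le t}\Big[\sum_{u'=u+1}^t(y_{u'}-a_{k_{u'}})-\frac\kappa2(t-u)\Big].$$
The last maximum has expectation $O(1)$, by summing Gaussian martingale tail bounds over $t-u$.

Since $Y(0)=O(\ln^4t)$, the first maximum is $O(\ln^4t)$. It vanishes unless an epoch boundary lies within $O(\ln^4t)$ rounds of $t$, which has probability $O(t^{-1}\ln^4t)$.

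By (21), $\mathbb EB_t\le(z^\circ+o(1))\ln t$. Substituting this and (20) into (1) proves the theorem. ■

## IV. CONSEQUENCES AND AN EXAMPLE

Let $C_{\mathrm{LR}}=\sum_{k\in\mathcal N}\Delta_k/I_k$. For $\beta\le1$, formula (4) reduces to
$$C(\nu,\beta)=C_{\mathrm{LR}}+\lambda\beta/\theta_0,$$
so the costs of learning and of safety add. One might expect the same for $\beta>1$, with the lower layer defended at the best exponent $\theta^*$. This is false.

*Corollary 5:* Let $\beta>1$.

(a) On every regular instance with $\lambda>0$,
$$C(\nu,\beta)\ge C_{\mathrm{LR}}+\lambda\Big(\frac1{\theta_0}+\frac{\beta-1}{\theta^*}\Big),$$
with equality if and only if $\theta^*=\theta_0$.

(b) For every $\varepsilon>0$ there is a regular three-armed instance with the following property. Any uniformly good $\beta$-PCS policy that samples its suboptimal arm at the Lai–Robbins rate, $\mathbb EN_3(t)\le(1/I_3+o(1))\ln t$, has
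$$\limsup R_t/\ln t\ge(\beta-\varepsilon)\,C(\nu,\beta).$$

*Proof:* (a) Taking $\theta=\theta^*$ in (3) gives $b_\nu(n)\ge\alpha/\theta^*$, with equality when $\theta^*=\theta_0$. Shifting only the mean shows that $J(p_k,\theta)\le v_k[(\theta_k-\theta)^+]^2/8$. So if $\theta^*>\theta_0$, a value of $\theta$ slightly below $\theta^*$ gives $b_\nu(n)>\alpha/\theta^*$ for each $n$. The minimum in (4) is attained, so the inequality is strict.

(b) Take the mean pairs $(r_k,a_k)$ to be $(0,1)$, $(2,-1)$ and $(-M,\frac12)$, with $M>0$. Let every variance be 1, except for $v_1=v>4$. Then $\lambda=1$, $\theta_0=2/v$ and $\theta_3=1$. The quantities $\Delta_3$ and $I_3$ do not depend on $v$, and $I_3\to\infty$ as $M\to\infty$.

The choice $n_3=\max\{1/I_3,\ \alpha/J(p_3,\frac12)\}$ gives $b_\nu(n)\le2\alpha$. Thus $C(\nu,\beta)\le v/2+O(1)$ as $v\to\infty$ with $M$ fixed.

For a policy as in (b), (5) forces $N_3(\sigma)/\ln T\to1/I_3$ in probability. By (8), and by (3) at $\theta=\theta_0$, every accumulation point then has
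$$z\ge\frac v2\Big(\beta-\frac{J(p_3,0)}{I_3}\Big).$$
The compactness argument that ends the proof of Theorem 1 makes this a lower bound on $\limsup R_t/\ln t$. Choose $M$ large, and then $v$ large. ■

Arm 3 in this example is dominated in the sense of [2]: it has lower mean reward and higher mean penalty than arm 1. An optimal policy nevertheless samples it more often than is needed to reject it. Its penalty fluctuates little, and establishing that fact allows the agent to hold a smaller buffer.

## V. CONCLUSIONS AND FUTURE WORK

Theorems 1, 2 and 4 give the exact first-order trade-off between regret and polynomial violation probability in the model of [2]. Formula (4) also prices the guarantee (2) on the entire future path. That guarantee gives exploration a second purpose, which is to certify arms for use in a rescue.

The analysis is asymptotic, and its slack terms vanish slowly. A policy with the same constant and good finite-time behavior remains to be found. The case of several constraints is also left open. Our rescue works because a single arm is best under all the most dangerous alternatives at once, and there is no evident reason for this to persist when the buffer is a vector.
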